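\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Sh}{\hat{\mathcal{S}}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[A short proof of the MDP for JSQ($d$) systems]{A Short Proof of the Moderate Deviation Principle for Join-the-Shortest-Queue-$d$ Systems}
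\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang and Wu proved a sample path moderate deviation principle in $l^2$ for the occupancy process of the Join-the-Shortest-Queue-$d$ system with $n$ exponential servers. We give a short proof under their assumptions: the arrival rate per server, the number $d$ and the time horizon are fixed, the scale is any moderate one, and the deterministic initial states converge in $l^2$ faster than that scale. The proof uses one family of exponential martingales and the finite-dimensional G\"artner--Ellis theorem, and needs no variational representation. The infinitely many coordinates are controlled by averaging the martingales over random signs. The argument also gives the bounds in the uniform topology and covers finite buffers.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:introduction}

Fix $\lambda>0$ and an integer $d\ge1$. In the join-the-shortest-queue-$d$ (JSQ($d$)) system there are $n\ge d$ servers, each with its own queue and with independent exponential service times of mean one. Jobs arrive in a Poisson stream of rate $n\lambda$. Each job inspects $d$ distinct servers chosen at random and joins a shortest one of their queues. The state is described by the occupancy process $Q^n=(Q^n_i)_{i\ge1}$, where $Q^n_i(t)$ is the fraction of servers holding at least $i$ jobs at time $t$. For large $n$ it follows a deterministic path $Q$.

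Let $a(n)\to0$ and $a(n)\sqrt n\to\infty$. Wang and Wu \cite[Theorem 3.1]{WW} proved that $a(n)\sqrt n\,(Q^n-Q)$ satisfies a large deviation principle (LDP) with speed $a^2(n)$ in the space of $l^2$-valued paths on $[0,T]$, provided that its deterministic initial value tends to zero in $l^2$. This is the moderate deviation principle (MDP) of the title. We give a simpler proof of it (Theorem \ref{thm:MDP}), which also yields the bounds in the uniform topology. We then recover the explicit rate function (Theorem \ref{thm:I}) and, under the same condition on the initial states, the MDP with a finite buffer (Theorem \ref{thm:buffer}).

The fluid limit of the JSQ($d$) system goes back to \cite{Mitzenmacher,VDK}. Gaussian fluctuations are studied in \cite{Graham,LN}, and \cite{survey} surveys the area. The only proof of the MDP for $Q^n$ that we know is the one in \cite{WW}. Following \cite{BW}, it verifies the criterion of \cite{BDG}, which rests on a variational representation for functionals of Poisson random measures. This requires entropy estimates for random controls, moment bounds for the controlled systems, and the identification of their weak limits. The second argument in \cite[Appendix A]{WW} builds on the MDP of \cite{BW} and concerns the empirical queue length distribution. As noted there, the result for $Q^n$ does not follow from it by contraction.

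The proof below works with the original Markov chain only, and uses two features of the model. First, each jump changes a single coordinate by $\pm1/n$. Multiplying the coordinates by random signs therefore leaves the sizes of the jumps unchanged, and a scalar exponential martingale yields a maximal inequality for the $l^2$ norm (Lemma \ref{lm:max}). Second, the jump rates telescope, so the coordinates beyond the $m$-th have total rate at most $n(\lambda+1)Q^n_m$. With these facts, the one inequality justifies linearizing the dynamics, discarding the high coordinates and discretizing time. What remains is a finite-dimensional vector, whose Laplace transform is read off from the same martingale.

The individual tools have precedents. Luczak and Norris \cite{LN} combined exponential martingales, Gronwall's inequality and linearization for this model. They worked coordinate by coordinate, with $\lambda<1$ and doubly exponentially decaying initial data, to obtain strong approximations. MDPs are proved in \cite{Dembo} for finite-dimensional martingales with bounded jumps, and in \cite{Xue} for finite-dimensional density-dependent Markov chains. Dede \cite{Dede} passes from finite dimensions to a Hilbert space by projection, for martingales in discrete time. Lemma \ref{lm:max} is an elementary instance of the dimension-free inequalities of \cite{KS,Pinelis}. The use of the hyperbolic cosine of the norm comes from \cite{Pinelis}, and reduction to scalar martingales by random signs is the classical Khinchine device; see \cite[Section 3.3]{MR}. Our last step is the method of exponentially good approximations \cite[Section 4.2.2]{DZ}. Apart from the two textbook theorems recalled at the start of Section \ref{sec:proof}, none of these results is used as an input.

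Section \ref{sec:model} sets up the model and proves the law of large numbers. Section \ref{sec:MDP} states the MDP and computes its rate function. The MDP is proved in Section \ref{sec:proof}, and Section \ref{sec:buffer} treats finite buffers.

\section{Model setup and law of large numbers}\label{sec:model}

Fix $T\in(0,\infty)$. Sequences are indexed by $\N_+=\{1,2,\dots\}$, and $\|\cdot\|$ is the norm of $l^2$. Write $\D$ for the space of c\`adl\`ag paths $[0,T]\to l^2$ and $\C$ for the subspace of continuous paths, and let $\|w\|_*:=\sup_{t\le T}\|w(t)\|$. The state spaces are
\[
\Sh:=\{q\in l^2: 1\ge q_1\ge q_2\ge\dots\ge0\},\qquad
\Sh^n:=\{q\in\Sh: nq_i\in\Z\text{ for all }i\}.
\]
We put $q_0:=1$ for a state $q$, and $p_0:=0$ for a perturbation $p$ of a state.

The process $Q^n$ is the Markov chain on $\Sh^n$, started from a deterministic state, whose $i$-th coordinate increases by $1/n$ at rate $n\alpha^n_i(q)$ and decreases by $1/n$ at rate $n\beta_i(q)$. These rates and the limit $\alpha_i$ of $\alpha_i^n$ are given by
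\[
\alpha^n_i(q):=\lambda\,\frac{\binom{nq_{i-1}}{d}-\binom{nq_i}{d}}{\binom nd},\qquad
\alpha_i(q):=\lambda(q_{i-1}^d-q_i^d),\qquad
\beta_i(q):=q_i-q_{i+1}.
\]
Define the drifts and the jump rates per coordinate by
\[
b^n:=\alpha^n-\beta,\qquad b:=\alpha-\beta,\qquad \rho^n:=\alpha^n+\beta,\qquad \rho:=\alpha+\beta.
\]
We extend $b$ to all of $l^2$ by replacing $x^d$ with $(0\vee x\wedge1)^d$. For $q\in\Sh$, let $Db(q)$ be the linear operator
\[
(Db(q)[p])_i:=\lambda d\,(q_{i-1}^{d-1}p_{i-1}-q_i^{d-1}p_i)-(p_i-p_{i+1}),\qquad p\in l^2.
\]

\begin{Lemma}\label{lm:rates}
Let $L:=2\lambda d+2$.
\begin{itemize}
\item[(a)] For $m\ge0$, we have $\sum_{i>m}\rho^n_i(q)\le(\lambda+1)q_m$ on $\Sh^n$ and $\sum_{i>m}\rho_i(q)\le(\lambda+1)q_m$ on $\Sh$.
\item[(b)] For $q\in\Sh^n$, we have $\|b^n(q)-b(q)\|\le\sum_i|\alpha^n_i(q)-\alpha_i(q)|\le\lambda d^2/n$.
\item[(c)] The map $b$ is $L$-Lipschitz on $l^2$. For $q,\bar q\in\Sh$, the norm of $Db(q)$ is at most $L$, and
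\[
\|b(\bar q)-b(q)-Db(q)[\bar q-q]\|\le\lambda d^2\|\bar q-q\|^2 .
\]
\end{itemize}
\end{Lemma}

\begin{proof}
(a) The sums telescope to $\lambda\binom{nq_m}{d}/\binom nd+q_{m+1}$ and $\lambda q_m^d+q_{m+1}$.

(b) In a system with state $q$, sample $d$ servers with replacement. Then $\alpha_i(q)/\lambda$ is the probability that the shortest sampled queue has length $i-1$, and $\alpha_i^n(q)/\lambda$ is the same probability conditioned on no server being repeated. A repetition has probability at most $d^2/(2n)$, and the conditioning moves the distribution by at most twice this amount in $l^1$.

(c) On $[0,1]$ the first two derivatives of $x^d$ are bounded by $d$ and $d^2$. Apply Taylor's formula in each coordinate, and note that shifts do not increase the norm and that $\|(p_i^2)_i\|\le\|p\|^2$.
\end{proof}

By (c), for each $Q(0)\in\Sh$ there is a unique $Q\in\C$ with
\begin{equation}\label{eq:ODE}
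Q(t)=Q(0)+\int_0^t b(Q(s))\,ds .
\end{equation}
The corresponding equation for $Q^n$ defines a martingale $M^n$:
\begin{equation}\label{eq:M}
Q^n(t)=Q^n(0)+\int_0^t b^n(Q^n(s))\,ds+M^n(t).
\end{equation}

\begin{Proposition}[LLN]\label{prop:LLN}
For $Q^n(0)\in\Sh^n$ and $Q(0)\in\Sh$,
\begin{equation}\label{eq:gronwall}
\|Q^n-Q\|_*\le e^{LT}\big(\|Q^n(0)-Q(0)\|+\lambda d^2T/n+\|M^n\|_*\big).
\end{equation}
If $\|Q^n(0)-Q(0)\|\to0$, then $\|Q^n-Q\|_*\to0$ in probability. The path $Q$ stays in $\Sh$.
\end{Proposition}

\begin{proof}
Subtract \eqref{eq:ODE} from \eqref{eq:M}, and use Lemma \ref{lm:rates}(b),(c) and Gronwall's inequality. This gives \eqref{eq:gronwall}. Convergence follows since, by Doob's inequality and Lemma \ref{lm:rates}(a),
\[
\E\|M^n\|_*^2\le\frac4n\,\E\int_0^T\sum_i\rho_i^n(Q^n(s))\,ds\le\frac{4(\lambda+1)T}{n}.
\]
For the last claim, take $Q^n_i(0)=\lfloor nQ_i(0)\rfloor/n$ and note that $\Sh$ is closed.
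\end{proof}

\section{Moderate deviation principles}\label{sec:MDP}

We describe the rate function as in \cite{WW}. Let $\X_T:=\R_+\times[0,T]$, and write $\|\cdot\|_2$ for the norm of $L^2(\X_T)$. With $\lambda_0:=\lambda\vee1$, set
\[
G_i(q,y):=\one_{[0,\alpha_i(q))}\big(y-(2i-2)\lambda_0\big)-\one_{[0,\beta_i(q))}\big(y-(2i-1)\lambda_0\big),\qquad q\in\Sh,\ y\in\R_+ .
\]
All that we need about these functions is that their supports in $y$ are disjoint and $\int G_i(q,y)^2dy=\rho_i(q)$. For $\psi\in L^2(\X_T)$, put
\[
(A\psi)_i(t):=\int_0^t\!\int_{\R_+}G_i(Q(s),y)\psi(y,s)\,dy\,ds .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
|(A\psi)_i(t)-(A\psi)_i(s)|^2\le\|\psi\|_2^2\int_s^t\rho_i(Q(u))\,du ,
\end{equation}
so $A$ is a bounded linear map into $\C$ by Lemma \ref{lm:rates}(a). For $w\in\D$, let $\Phi w$ be the unique solution $z\in\D$ of
\[
z(t)=w(t)+\int_0^tDb(Q(s))[z(s)]\,ds .
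\]
By Picard iteration and Gronwall's inequality, $\Phi$ is well defined and linear, maps $\C$ to $\C$, and satisfies $\|\Phi w\|_*\le e^{LT}\|w\|_*$. Finally let $\Gc:=\Phi A$ and, with $\inf\emptyset=\infty$,
\begin{equation}\label{eq:I}
I(\eta):=\inf\big\{\tfrac12\|\psi\|_2^2:\ \Gc\psi=\eta\big\},\qquad\eta\in\D .
\end{equation}

Let $a=a(n)>0$ and $r=r(n):=a(n)\sqrt n$ satisfy
\begin{equation}\label{eq:an}
a\to0\quad\text{and}\quad r\to\infty .
\end{equation}

\begin{Theorem}[MDP without buffer]\label{thm:MDP}
Assume \eqref{eq:an}, and let $Q^n(0)\in\Sh^n$ and $Q(0)\in\Sh$ be deterministic with
\begin{equation}\label{eq:init}
r\,\|Q^n(0)-Q(0)\|\to0 .
\end{equation}
Then $Z^n:=r(Q^n-Q)$ satisfies the LDP in $\D$, with the Skorokhod topology, with speed $a^2$ and good rate function $I$. More precisely, the level sets of $I$ are compact for $\|\cdot\|_*$, and
\[
\limsup_{n\to\infty}a^2\log\P(Z^n\in F)\le-\inf_FI,\qquad
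\liminf_{n\to\infty}a^2\log\P(Z^n\in O)\ge-\inf_OI
\]
whenever $F$ and $O$ are Skorokhod--Borel sets that are respectively closed and open for $\|\cdot\|_*$.
\end{Theorem}

The second assertion implies the first, because the uniform topology is finer than the Skorokhod topology. It is proved in Section \ref{sec:proof}.

From now on, $0/0:=0$ and $x/0:=\infty$ for $x>0$. If $(g_j)$ is a finite or countable orthogonal family in a Hilbert space, then Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\inf\big\{\|\psi\|^2:\ \langle g_j,\psi\rangle=x_j\text{ for all }j\big\}=\sum_j\frac{x_j^2}{\|g_j\|^2},
\end{equation}
and $\psi=\sum_jx_jg_j/\|g_j\|^2$ is the minimizer when the right side is finite. This makes $I$ explicit, as in \cite[Theorem 3.2]{WW}.

\begin{Theorem}\label{thm:I}
Let $Q(0)\in\Sh$. If $\eta\in\C$ has absolutely continuous coordinates and $\eta(0)=0$, then
\[
I(\eta)=\frac12\sum_{j\ge1}\int_0^T\frac{f_j(t)^2}{\rho_j(Q(t))}\,dt,\qquad\text{where } f_j(t):=\eta_j'(t)-\big(Db(Q(t))[\eta(t)]\big)_j .
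\]
For all other $\eta\in\D$, $I(\eta)=\infty$.
\end{Theorem}

\begin{proof}
Every path $\Gc\psi$ has the stated properties. For a path $\eta$ that has them, $\Gc\psi=\eta$ means that $\int G_j(Q(t),y)\psi(y,t)\,dy=f_j(t)$ for all $j$ and almost all $t$. Apply \eqref{eq:bessel} in $L^2(\R_+)$ for each $t$. The minimizer $\sum_jf_j(t)G_j(Q(t),y)/\rho_j(Q(t))$ is jointly measurable in $(y,t)$.
\end{proof}

\begin{Remark}
Theorem \ref{thm:MDP} is \cite[Theorem 3.1]{WW}, with the identically zero coordinate $Z^n_0$ omitted. In the arXiv version of that paper, the square in \eqref{eq:I} and the factor $\frac12$ in Theorem \ref{thm:I} are missing from the displayed formulas. These are misprints: \eqref{eq:I} is the rate function produced by the criterion of \cite{BDG} that is applied there.
\end{Remark}

\section{Proof of Theorem \ref{thm:MDP}}\label{sec:proof}

We assume \eqref{eq:an} and \eqref{eq:init} throughout. All LDPs have speed $a^2$. We quote two results.
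\begin{itemize}
\item \emph{G\"artner--Ellis theorem} \cite[Theorem 2.3.6]{DZ}. Let $\xi^n$ be random vectors in a fixed Euclidean space. If $\Lambda(\theta):=\lim_na^2\log\E e^{\theta\cdot\xi^n/a^2}$ exists, is finite and is differentiable at every $\theta$, then $\xi^n$ satisfies the LDP with good rate function $\Lambda^*(x):=\sup_\theta\{\theta\cdot x-\Lambda(\theta)\}$.
\item \emph{Contraction principle} \cite[Theorem 4.2.1]{DZ}. A continuous map $f$ between metric spaces carries an LDP with good rate function $H$ to an LDP with good rate function $y\mapsto\inf\{H(x):f(x)=y\}$.
\end{itemize}

Let $W^n:=rM^n$. Define a random measure $\nu^n$ and a deterministic measure $\nu$ on $\N_+\times[0,T]$ by
\[
\nu^n(\{i\}\times ds):=\rho^n_i(Q^n(s))\,ds,\qquad\nu(\{i\}\times ds):=\rho_i(Q(s))\,ds .
\]
By Lemma \ref{lm:rates}(a), both have mass at most $(\lambda+1)T$. A \emph{block} is a set $B=J\times(s,t]$ with $J\subset\N_+$ and $0\le s<t\le T$. The oscillation of $w\in\D$ on $B$ is
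\[
\osc_B(w):=\sup_{s\le u\le t}\Big(\sum_{i\in J}|w_i(u)-w_i(s)|^2\Big)^{1/2}.
\]

\subsection{A maximal inequality}

Let $N_i^+$ and $N_i^-$ count the upward and downward jumps of $Q^n_i$. Their intensities are $n\alpha^n_i(Q^n)$ and $n\beta_i(Q^n)$, and these add up over $i$ to at most $n(\lambda+1)$. Hence the total number $N$ of jumps in $[0,T]$ has all exponential moments, and the total variations of the $W_i^n$ are summable in $i$.

Put $\chi(x):=e^x-1-x$. For a bounded, measurable, deterministic function $h=(h_i(s))$ on $\N_+\times[0,T]$, define
\begin{align*}
X^h(t)&:=\sum_i\int_0^th_i\,dW^n_i,\\
V^h(t)&:=r^2\sum_i\int_0^t\big[\alpha^n_i(Q^n)\,\chi(h_i/r)+\beta_i(Q^n)\,\chi(-h_i/r)\big]ds,\\
\Ec^h(t)&:=\exp\big\{(X^h(t)-V^h(t))/a^2\big\}.
\end{align*}
Since $r^2=na^2$,
\[
\log\Ec^h(t)=\sum_i\int_0^t\frac{h_i}{r}\,d(N_i^+-N_i^-)-n\sum_i\int_0^t\big[\alpha^n_i(Q^n)(e^{h_i/r}-1)+\beta_i(Q^n)(e^{-h_i/r}-1)\big]ds .
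\]
Thus $\Ec^h$ is the stochastic exponential of the compensated version of $\sum_{i,\pm}\int(e^{\pm h_i/r}-1)\,dN_i^\pm$, and so is a local martingale. It is bounded by $e^{C(1+N)}$, where $C$ depends on $h$ only through $\sup|h|$. Therefore \emph{$\Ec^h$ is a martingale with mean one}. Since $0\le\chi(x)\le x^2$ for $|x|\le1$, we also have
\begin{equation}\label{eq:V}
0\le V^h(t)\le\int h^2\,d\nu^n\qquad\text{if }\sup|h|\le r .
\end{equation}

\begin{Lemma}\label{lm:max}
For every block $B$, every $x>0$ and every $v\ge r^{-2}$,
\[
\P\big(\osc_B(W^n)>x,\ \nu^n(B)\le v\big)\le2\exp\big\{(1-x/\sqrt v)/a^2\big\}.
\]
\end{Lemma}

\begin{proof}
Let $\sigma=(\sigma_i)$ be independent fair signs on an auxiliary space, with expectation $\E_\sigma$. The function $u\mapsto\cosh\sqrt u=\sum_ku^k/(2k)!$ is convex on $[0,\infty)$, and $\E_\sigma(\sigma\cdot z)^2=\|z\|^2$ for $z\in l^1$. Symmetry and Jensen's inequality therefore give
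\begin{equation}\label{eq:signs}
\E_\sigma e^{\sigma\cdot z}=\E_\sigma\cosh(\sigma\cdot z)\ge\cosh\|z\|\ge\tfrac12e^{\|z\|}.
\end{equation}

Write $B=J\times(s,t]$, and let $h^\sigma_i(u):=v^{-1/2}\sigma_i\one_B(i,u)$. By Fubini's theorem and dominated convergence, $\bar\Ec:=\E_\sigma\Ec^{h^\sigma}$ is a positive right-continuous martingale with mean one. On the event in the statement, \eqref{eq:V} gives $V^{h^\sigma}\le1$ for all $\sigma$. On that event there is also a time $u\in(s,t]$ at which the vector
\[
z:=\frac{1}{a^2\sqrt v}\big(W_i^n(u)-W_i^n(s)\big)_{i\in J}
\]
has norm greater than $x/(a^2\sqrt v)$. As $X^{h^\sigma}(u)/a^2=\sigma\cdot z$, \eqref{eq:signs} shows that $\bar\Ec(u)\ge\frac12\exp\{(x/\sqrt v-1)/a^2\}$. Doob's maximal inequality completes the proof.
\end{proof}

\subsection{Linearization}

Let $\Omega_n:=\{\|W^n\|_*\le r^{1/3}\}$.

\begin{Lemma}\label{lm:lin}
We have $a^2\log\P(\Omega_n^c)\to-\infty$. There are constants $\eps_n\to0$ such that
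\[
\|Q^n-Q\|_*+\|Z^n-\Phi W^n\|_*\le\eps_n\qquad\text{on }\Omega_n .
\]
\end{Lemma}

\begin{proof}
The first claim is Lemma \ref{lm:max} with $B=\N_+\times(0,T]$, $v=(\lambda+1)T$ and $x=r^{1/3}$.

On $\Omega_n$, \eqref{eq:gronwall}, \eqref{eq:init} and $r/n\to0$ give $\|Z^n\|_*=O(r^{1/3})$, with a deterministic constant. In particular, $\|Q^n-Q\|_*=O(r^{-2/3})$. By \eqref{eq:ODE}, \eqref{eq:M} and Lemma \ref{lm:rates}(b),(c),
\[
Z^n(t)=W^n(t)+R^n(t)+\int_0^tDb(Q(s))[Z^n(s)]\,ds,
\]
where
\[
\|R^n\|_*\le\|Z^n(0)\|+\lambda d^2T\Big(\frac rn+\frac{\|Z^n\|_*^2}{r}\Big).
\]
The right side tends to zero uniformly on $\Omega_n$, and $Z^n-\Phi W^n=\Phi R^n$.
\end{proof}

\subsection{Finite-dimensional approximation}

For $m\in\N_+$, let $t_k:=kT/m$. For $w\in\D$, define the step path
\[
(\Pi_mw)_i(t):=\one_{\{i\le m\}}\,w_i\big(t_{\lfloor mt/T\rfloor}\big).
\]
We approximate $Z^n$ by $Y^{n,m}:=\Phi\Pi_mW^n$, and $\Gc$ by the finite rank operator $\Gc_m:=\Phi\Pi_mA$. For fixed $m$, all the $Y^{n,m}$ take values in one finite-dimensional subspace of $\D$, so the uniform norm raises no measurability issue for them.

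\begin{Lemma}\label{lm:approx}
As $m\to\infty$, the operator norm $\|\Gc-\Gc_m\|$ from $L^2(\X_T)$ to $(\D,\|\cdot\|_*)$ tends to zero. Moreover, for every $\delta>0$,
\begin{equation}\label{eq:approx}
\lim_{m\to\infty}\limsup_{n\to\infty}a^2\log\P\big(\|Z^n-Y^{n,m}\|_*>\delta\big)=-\infty .
\end{equation}
\end{Lemma}

\begin{proof}
Consider the blocks $B_0:=\{i>m\}\times(0,T]$ and $B_k:=\N_+\times(t_{k-1},t_k]$ for $1\le k\le m$. If $w(0)=0$, then
\begin{equation}\label{eq:osc}
\|w-\Pi_mw\|_*\le2\max_{0\le k\le m}\osc_{B_k}(w).
\end{equation}
States are nonincreasing sequences, so they satisfy $q_m\le\|q\|/\sqrt m$. Lemma \ref{lm:rates}(a) then gives, for $0\le k\le m$,
\[
\nu(B_k)\le v_m:=(\lambda+1)T\,(1+\|Q\|_*)/\sqrt m .
\]
In the same way, $\nu^n(B_k)\le v_m$ on $\Omega_n$ as soon as $\eps_n\le1$.

By \eqref{eq:CS}, $\osc_{B_k}(A\psi)\le\sqrt{v_m}\,\|\psi\|_2$. Hence \eqref{eq:osc} gives $\|\Gc-\Gc_m\|\le2e^{LT}\sqrt{v_m}\to0$.

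Next fix $m$, and let $n$ be so large that $\eps_n\le1\wedge(\delta/2)$ and $v_m\ge r^{-2}$. On $\Omega_n$, Lemma \ref{lm:lin} and \eqref{eq:osc} show that $\|Z^n-Y^{n,m}\|_*>\delta$ forces $\osc_{B_k}(W^n)>x:=\delta e^{-LT}/4$ for some $k$. By Lemma \ref{lm:max},
\[
\P\big(\|Z^n-Y^{n,m}\|_*>\delta\big)\le\P(\Omega_n^c)+2(m+1)\exp\big\{(1-x/\sqrt{v_m})/a^2\big\}.
\]
The upper limit in \eqref{eq:approx} is thus at most $1-x/\sqrt{v_m}$, which tends to $-\infty$.
\end{proof}

\begin{Lemma}\label{lm:finite}
For each $m$, the sequence $(Y^{n,m})_n$ satisfies the LDP in $(\D,\|\cdot\|_*)$ with rate function $I_m(\eta):=\inf\{\frac12\|\psi\|_2^2:\Gc_m\psi=\eta\}$.
\end{Lemma}

\begin{proof}
Let $\Delta w:=(w_i(t_k)-w_i(t_{k-1}))_{1\le i,k\le m}$ and $C_{ik}:=\{i\}\times(t_{k-1},t_k]$. Given $\theta\in\R^{m\times m}$, take $h:=\sum_{i,k}\theta_{ik}\one_{C_{ik}}$, so that $X^h(T)=\theta\cdot\Delta W^n$. Put
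\[
\Lambda(\theta):=\tfrac12\sum_{i,k}\theta_{ik}^2\,\nu(C_{ik}).
\]
We have $r^2\chi(\pm\theta_{ik}/r)\to\theta_{ik}^2/2$. By Lemmas \ref{lm:rates}(b) and \ref{lm:lin}, the rates $\alpha_i^n(Q^n)$ and $\beta_i(Q^n)$ converge to $\alpha_i(Q)$ and $\beta_i(Q)$, uniformly on $[0,T]\times\Omega_n$. Hence $V^h(T)\to\Lambda(\theta)$ uniformly on $\Omega_n$, and
\begin{equation}\label{eq:on}
\E\big[e^{X^h(T)/a^2};\Omega_n\big]=e^{(\Lambda(\theta)+o(1))/a^2}\,\E\big[\Ec^h(T);\Omega_n\big].
\end{equation}
For large $n$, \eqref{eq:V} bounds $V^{2h}(T)$ by a constant $C$ independent of $n$, so that $\E e^{2X^h(T)/a^2}\le e^{C/a^2}$. By $V^h\ge0$ and the Cauchy--Schwarz inequality,
\[
\E\big[\Ec^h(T);\Omega_n^c\big]\le\E\big[e^{X^h(T)/a^2};\Omega_n^c\big]\le\big(e^{C/a^2}\,\P(\Omega_n^c)\big)^{1/2}.
\]
By Lemma \ref{lm:lin}, the right side is $o(e^{-c/a^2})$ for every $c$. So the last expectation in \eqref{eq:on} tends to one, and
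\[
a^2\log\E e^{\theta\cdot\Delta W^n/a^2}\to\Lambda(\theta).
\]
By the G\"artner--Ellis theorem, $\Delta W^n$ satisfies the LDP with good rate function
\[
\Lambda^*(x)=\frac12\sum_{i,k}\frac{x_{ik}^2}{\nu(C_{ik})}=\inf\big\{\tfrac12\|\psi\|_2^2:\ \Delta A\psi=x\big\}.
\]
The second equality is \eqref{eq:bessel} for the orthogonal functions $G_i(Q(s),y)\one_{(t_{k-1},t_k]}(s)$, whose squared norms are $\nu(C_{ik})$. For paths with $w(0)=0$, the path $\Phi\Pi_mw$ is a linear, hence continuous, function of $\Delta w\in\R^{m\times m}$. The contraction principle now gives the claim.
\end{proof}

\subsection{Completion of the proof}

Distances below refer to $\|\cdot\|_*$.

\emph{Level sets.} The operator $\Gc$ is a norm limit of finite rank operators, so it is compact. It therefore maps closed balls of the Hilbert space $L^2(\X_T)$ onto compact sets. A finite infimum in \eqref{eq:I} is attained, since it is taken over a closed affine subspace. Hence, for $0\le c<\infty$, the set
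\[
\Gamma_c:=\{I\le c\}=\big\{\Gc\psi:\tfrac12\|\psi\|_2^2\le c\big\}
\]
is compact.

\emph{Upper bound.} We may assume that $\inf_FI>0$. Let $0\le c<\inf_FI$. The compact set $\Gamma_c$ does not meet the closed set $F$, so $\dist(\Gamma_c,F)>2\delta$ for some $\delta>0$. Let $F^\delta$ be the closed $\delta$-neighborhood of $F$. If $m$ is so large that $\sqrt{2c}\,\|\Gc-\Gc_m\|\le\delta$, then $\Gc_m\psi\notin F^\delta$ whenever $\frac12\|\psi\|_2^2\le c$. Thus $I_m\ge c$ on $F^\delta$. Since
\[
\P(Z^n\in F)\le\P(Y^{n,m}\in F^\delta)+\P\big(\|Z^n-Y^{n,m}\|_*>\delta\big),
\]
Lemma \ref{lm:finite} and \eqref{eq:approx}, with $m$ large, give $\limsup_na^2\log\P(Z^n\in F)\le-c$. Now let $c\uparrow\inf_FI$.

\emph{Lower bound.} Let $\Gc\psi\in O$. Choose $\delta>0$ such that $O$ contains the open ball of radius $2\delta$ about $\Gc\psi$, and let $U$ be the concentric open ball of radius $\delta$. For large $m$ we have $\Gc_m\psi\in U$, so $\inf_UI_m\le\frac12\|\psi\|_2^2$. Since
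\[
\P(Z^n\in O)\ge\P(Y^{n,m}\in U)-\P\big(\|Z^n-Y^{n,m}\|_*>\delta\big),
\]
Lemma \ref{lm:finite} and \eqref{eq:approx}, with $m$ large, give $\liminf_na^2\log\P(Z^n\in O)\ge-\frac12\|\psi\|_2^2$. Taking the supremum over $\psi$ proves Theorem \ref{thm:MDP}. \qed

\section{Moderate deviation principle with buffer}\label{sec:buffer}

Fix $K\in\N_+$, and suppose that a job is lost when all the queues it inspects hold $K$ jobs. The states now lie in $l^2_K:=\{q\in l^2:q_i=0\text{ for }i>K\}$, and the rates $\alpha^n_i$ and $\alpha_i$ are replaced by zero for $i>K$. Define $b$, $Q$, $G$ and $\Gc$ from these rates, with $Db(q)[p]$ truncated to its first $K$ coordinates. Let $I_K$ be the resulting rate function \eqref{eq:I} on $l^2_K$-valued paths.

\begin{Theorem}[MDP with buffer $K$]\label{thm:buffer}
Assume \eqref{eq:an}, and let $Q^n(0)\in\Sh^n\cap l^2_K$ and $Q(0)\in\Sh\cap l^2_K$ be deterministic and satisfy \eqref{eq:init}. Then the conclusions of Theorem \ref{thm:MDP} hold for the system with buffer $K$, in the space of $l^2_K$-valued paths and with rate function $I_K$.
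\end{Theorem}

\begin{proof}
On $l^2_K$, each of $\alpha^n,\alpha,\beta,b$ and $Db(q)[p]$ is the former quantity with its coordinates beyond the $K$-th set to zero. So the inequalities of Lemma \ref{lm:rates} remain true. The functions $G_i(q,\cdot)$ still have disjoint supports and squared norms $\rho_i(q)$. Proposition \ref{prop:LLN} and Section \ref{sec:proof} use nothing else about the rates.
\end{proof}

\begin{Remark}
This is \cite[Theorem 5.1]{WW}, where the hypothesis on the initial states is printed without the factor $r$. That factor is needed. The rate function is infinite on the closed set $\{\eta:\|\eta(0)\|\ge\delta\}$ for each $\delta>0$, and $Z^n(0)$ is deterministic, so the upper bound itself implies \eqref{eq:init}.
\end{Remark}

\end{document}
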